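\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{\alph{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Regularity of the log-concave projection of a multidimensional density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For data from a density $f_0$ on $\R^d$ with a finite mean, the log-concave maximum likelihood estimator converges to the log-concave projection $f^*$ of $f_0$, whether or not the model is correct. We study how much smoothness $f^*$ inherits from $f_0$. Our main theorem shows that, for $1\le p<\infty$, the $L^p$ modulus of continuity of $f^*$ in any direction is at most a constant multiple of that of $f_0$, with a constant depending only on $d$ and $p$. For these $p$, the projection is therefore bounded on $W^{1,p}$ and on the Besov spaces of smoothness $s\in(0,1)$. The inequality is false for $p=\infty$ when $d\ge3$: projection can multiply a Lipschitz constant by an arbitrarily large factor. Continuity is nevertheless always preserved, and at small scales the uniform modulus grows by at most a power of a logarithm. We also prove inequalities with constant one for mixed norms, supremal convolutions and scores. One consequence is that the estimator converges almost surely in exponentially weighted supremum norms for every continuous $f_0$ with a finite mean.
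\end{abstract}

\section{Introduction}

The log-concave maximum likelihood estimator $\hat f_n$ estimates a density on $\R^d$ without any tuning parameter \citep{DR2009,CSS2010}. Since the shape constraint may well be wrong, it matters what $\hat f_n$ estimates when the true density $f_0$ is arbitrary. \citet{CS2010} showed, under mild conditions, that it converges to the log-concave density $f^*$ nearest to $f_0$ in Kullback--Leibler divergence. \citet{DSS2011} proved that a finite mean suffices for the existence and uniqueness of this \emph{log-concave projection}, defined as the maximiser of $\int f_0\log f$ over upper semi-continuous log-concave densities $f$. Rates of convergence were found by \citet{KS2016} and \citet{KDR2019} when the model is correct, and by \citet{BS2021} when it is not.

Much less is known about the limit itself. It has the same mean as $f_0$, is smaller in the convex order, and depends continuously on $f_0$ in the Wasserstein distance; see the survey of \citet{Samworth2025}. On the line it can be characterised through distribution functions \citep[Theorem~2.7]{DSS2011}, but in general there is no formula for it. None of these facts says whether a smooth multivariate $f_0$ has a smooth projection. The gap is already visible in the theorem of \citet{CS2010}, which gives uniform convergence only under the assumption that the unknown limit $f^*$ is continuous.

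In this paper we bound the smoothness of $f^*$ in terms of that of $f_0$. For $h\in\R^d$, put
\[
\Delta_hf=f(\cdot+h)-f,\qquad \omega_p(f;h)=\sup_{0\le t\le1}\|\Delta_{th}f\|_p.
\]
Our main result, Theorem~\ref{Thm:Main}, states that for every density $f_0$ with a finite mean,
\begin{equation}\label{Eq:Intro}
\omega_p(f^*;h)\le C_{d,p}\,\omega_p(f_0;h),\qquad 1\le p<\infty.
\end{equation}
The constant does not depend on the support of $f_0$, on its tails, or on its distance from the model. For $d\ge3$ we show that \eqref{Eq:Intro} fails at $p=\infty$. The failure is mild, since the uniform modulus at a small scale $t$ increases by at most a factor of order $\log^{d+1}(1/t)$. For the estimator, our results give uniform convergence when $f_0$ is continuous, convergence of its derivative when $f_0\in W^{1,1}$, and a polynomial rate in the supremum norm when $f_0$ is H\"older continuous and has a moment of order greater than one.

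The proofs start from a martingale coupling of $f^*$ and $f_0$. Its existence is a known consequence of the theorem of \citet{Strassen1965}; see \citet[Section~3.3]{Samworth2025}. The martingale moves only within sets on which $\log f^*$ is affine, as in the sweeping conditions of \citet{RC1998}. Regularity for their variational problem was studied by \citet{CL2001}, but there the objective contains the gradient of the unknown function, whereas a likelihood contains no derivatives. We use the fact that the distance over which $f^*$ falls by a given factor is concave on each of these sets. An infinitesimal relative of this fact underlies the convex envelope method of \citet{ALL1997}. The main new step is an upper bound for $f_0$ just beyond a steep fall of $f^*$, obtained by comparing Monge--Amp\`ere measures. Inequalities of the type \eqref{Eq:Intro} are classical for decreasing rearrangements \citep{GR1974,AL1989}, and \citet{DMSV2016} proved a total variation estimate for Wasserstein projection under an upper bound on the density. We know of no earlier result of this type for the log-concave projection.

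Section~\ref{Sec:Contraction} introduces the coupling and derives from it the preservation of continuity and the inequalities with constant one. Section~\ref{Sec:Main} contains the main theorem and its consequences for the estimator. The counterexample for $p=\infty$ is constructed in Section~\ref{Sec:Counter}, and two proofs are deferred to the Appendix.

\section{Contraction properties of the projection}\label{Sec:Contraction}

Throughout, $f_0$ is a density on $\R^d$ with $\int\|x\|f_0(x)\,dx<\infty$, its projection is $f^*=e^{-\psi}$, and $\mu$ is Lebesgue measure. The function $\psi$ is convex and lower semi-continuous, and $\psi(x)\ge a_0\|x\|-b_0$ for some $a_0>0$ and $b_0\in\R$ \citep[Lemma~1]{CS2010}. Let $K$ be the interior of $\dom\psi=\{\psi<\infty\}$. Both $f_0$ and $f^*$ vanish almost everywhere outside $K$. For $q\in\R^d$, define
\[
\ell_q(x)=q\cdot x-\sup_z\{q\cdot z-\psi(z)\},\qquad F_q=\{x\in K:\psi(x)=\ell_q(x)\}.
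\]
Thus $\ell_q$ is the largest affine minorant of $\psi$ with slope $q$, or $-\infty$ if there is none. We call the convex sets $F_q$ the \emph{faces} of $\psi$. The following lemma is proved in the Appendix.

\begin{lemma}\label{Lemma:Faces}
There are random vectors $X\sim f_0$ and $Y\sim f^*$ such that $\E(X\mid Y)=Y$ and $\nabla\psi(X)=\nabla\psi(Y)$ almost surely. The existence of such a pair characterises $f^*$ among upper semi-continuous log-concave densities. If $w(q,x)$ is Borel measurable, and $w(q,\cdot)$ is non-negative and convex on $F_q$ for each $q$, then
\begin{equation}\label{Eq:Jensen}
\int_K w(\nabla\psi(x),x)f^*(x)\,dx\le\int_K w(\nabla\psi(x),x)f_0(x)\,dx.
\end{equation}
Equality holds if each $w(q,\cdot)$ is affine on $F_q$.
\end{lemma}

The characterisation recovers the known facts that projection commutes with invertible affine maps and with the formation of product densities. For $h\ne0$, $N\ge0$ and $x\in K$, let
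\begin{equation}\label{Eq:Reach}
r_{h,N}(x)=\max\{t\ge0:\psi(x+th)\le\psi(x)+N\}.
\end{equation}
This function is finite and upper semi-continuous. It is \emph{concave on every face}, because $\{(x,t)\in F_q\times[0,\infty):\psi(x+th)\le\ell_q(x)+N\}$ is a convex set.

For $\mathbf p=(p_1,\ldots,p_d)$, let $\|f\|_{\mathbf p}$ be the mixed norm obtained by taking the $L^{p_d}$ norm in $x_d$, then the $L^{p_{d-1}}$ norm in $x_{d-1}$, and so on. The supremal convolution, which is the functional form of the Minkowski sum, is $(f\star g)(x)=\esssup_z f(x-z)g(z)$. The score of a density $f\in W^{1,1}$ is $\sigma_f=-\nabla f/f$, defined on $\{f>0\}$.

\begin{prop}\label{Prop:Contraction}
Let $f_0$ and $g_0$ be densities on $\R^d$ with finite means and with projections $f^*$ and $g^*$.
\begin{enumerate}
\item If $f_0$ is continuous on $\R^d$, then so is $f^*$.
\item If $1\le p_1\le\cdots\le p_d\le\infty$, then $\|f^*\|_{\mathbf p}\le\|f_0\|_{\mathbf p}$.
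\item $\int f^*\star g^*\le\int f_0\star g_0$.
\item If $f_0\in W^{1,1}$, then $f^*\in W^{1,1}$, and $\int H(\sigma_{f^*})f^*\le\int H(\sigma_{f_0})f_0$ for every convex $H:\R^d\to\R$.
\item For all $h\in\R^d$ and $T>0$, we have $\int_0^T\|\Delta_{th}f^*\|_1\,dt\le\int_0^T\|\Delta_{th}f_0\|_1\,dt$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) The density $f^*$ is upper semi-continuous, and is continuous off $\partial K$. It is therefore enough to show that it vanishes on $\partial K$. Suppose that $x_0\in\partial K$ and $\psi(x_0)<\infty$. Choose an affine function $\lambda$ with $\lambda(x_0)=0$ and $\lambda>0$ on $K$. By continuity, $f_0=0$ on $\{\lambda\le0\}$. The function $w_n=(\psi(x_0)+1-n\lambda-\psi)_+$ is convex on faces. It is positive on a non-empty open subset of $K$, since $\psi$ is continuous along segments from $x_0$ into $K$. Its support lies in the compact set $\{\psi\le\psi(x_0)+1\}$ and in a slab $\{0\le\lambda\le C/n\}$. For large $n$, we thus have $f_0<e^{-\psi(x_0)-1}\le f^*$ on this support, contrary to \eqref{Eq:Jensen}.

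(b) First let $p_d<\infty$. Put $G_d=f^*$, and let $G_{j-1}$ be the $L^{p_j}$ norm of $G_j$ in the variable $x_j$, so that $G_0=\|f^*\|_{\mathbf p}$. Each $G_j$ is log-concave, by the theorem of \citet{Prekopa1973} on marginals. On $K$, define
\[
w=\prod_{j=1}^d\Bigl(\frac{G_j}{G_{j-1}}\Bigr)^{p_j-1}=G_0^{1-p_1}(f^*)^{p_d-1}\prod_{j=1}^{d-1}G_j^{\,p_j-p_{j+1}}.
\]
Integrating one variable at a time gives $\int wf^*=G_0$, while H\"older's inequality, applied in the same order, gives $\int wf_0\le\|f_0\|_{\mathbf p}$. The exponents $p_j-p_{j+1}$ are non-positive and $\log f^*$ is affine on faces. Hence $w$ is log-convex on faces, and \eqref{Eq:Jensen} gives the result.

In general, define $\mathbf p(\theta)$ by $1/p_j(\theta)=\theta+(1-\theta)/p_j$ for $\theta\in(0,1)$. The case just proved and H\"older's inequality give $\|f^*\|_{\mathbf p(\theta)}\le\|f_0\|_{\mathbf p}^{1-\theta}$. Let $\theta\searrow0$. In each variable in turn, use the form of Fatou's lemma which says that $\|\liminf\phi_n\|_p\le\liminf\|\phi_n\|_{p_n}$ when $\phi_n\ge0$ and $p_n\to p\in[1,\infty]$.

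(c) The projection of the density $f_0(x-z)g_0(z)$ on $\R^{2d}$ is $f^*(x-z)g^*(z)$. Apply (b) with exponent $1$ for the coordinates of $x$ and $\infty$ for those of $z$.

(d) First let $H(y)=\max\{0,a_1\cdot y-b_1,\ldots,a_m\cdot y-b_m\}$, where the convex hull $A$ of $0,a_1,\ldots,a_m$ has non-empty interior. For any density $f$, set
\[
I_H(f)=\sup\sum_{j=1}^m\int f\,(a_j\cdot\nabla\chi_j-b_j\chi_j),
\]
where the supremum is over non-negative $\chi_j\in C_c^\infty$ with $\sum_j\chi_j\le1$. This functional is lower semi-continuous in $L^1$. On densities in $W^{1,1}$ it equals $\int H(\sigma_f)f$ and is continuous in the $W^{1,1}$ norm.

The convex conjugate $H^\circ$ is continuous on $A$ and infinite elsewhere, with $H^\circ(0)\le0$ and $H^\circ(a_j)\le b_j$. The function $g_t(z)=\exp\{-tH^\circ(z/t)\}$ is a multiple of a log-concave density, so $\int f^*\star g_t\le\int f_0\star g_t$ by (c). If $f_0\in C_c^\infty$, a Taylor expansion as $t\searrow0$ gives
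\[
\int f_0\star g_t\le\int\sup_{a\in A}e^{-tH^\circ(a)}f_0(x-ta)\,dx=1+tI_H(f_0)+O(t^2).
\]
Since $f^*$ is continuous almost everywhere, we also have, almost everywhere,
\[
f^*\star g_t\ge\Bigl(1-\sum_j\chi_j\Bigr)f^*+\sum_j\chi_je^{-tb_j}f^*(\cdot-ta_j).
\]
Integrating and comparing the terms of order $t$ gives $I_H(f^*)\le I_H(f_0)$. A general $f_0\in W^{1,1}$ can be approximated by densities in $C_c^\infty$, simultaneously in $W^{1,1}$ and in $L^1(\|x\|\,dx)$. Their projections converge to $f^*$ in $L^1$ \citep[Theorem~2.15]{DSS2011}, so the inequality persists.

Take $H(y)=(\|y\|_\infty-R)_+$. The inequality shows that each partial derivative of $f^*$ is a finite measure whose singular part has mass at most $2I_H(f_0)$. This tends to zero as $R\to\infty$, so $f^*\in W^{1,1}$. Finally, both scores have mean zero, so we may assume that a general convex $H$ is non-negative. It is then an increasing limit of non-negative polyhedral convex functions $H_n$. Apply the inequality to $\max(H_n,\|\cdot\|_\infty-R)$, and let first $R$ and then $n$ tend to infinity.

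(e) Let $h\neq0$. Put $\rho(q,x)=r_{h,0}(x)$ if $q\cdot h\le0$, and $\rho(q,x)=r_{-h,0}(x)$ otherwise. Let $E_t$ be the set of differentiability points $x\in K$ with $\rho(\nabla\psi(x),x)\le t$. The function $(T-\rho)_+=\int_0^T1_{\{\rho\le t\}}\,dt$ is convex on faces. By \eqref{Eq:Jensen}, it suffices to show that
\begin{equation}\label{Eq:Chord}
\tfrac12\|\Delta_{th}f^*\|_1\le\int_{E_t}f^*,\qquad \int_{E_t}f_0\le\tfrac12\|\Delta_{th}f_0\|_1.
\end{equation}
By Fubini's theorem we may work on a line parallel to $h$ that meets $K$, parametrised so that $h=1$.

Let $a=\inf\{s\in\dom\psi:\psi(s+t)>\psi(s)\}$. Then $\Delta_tf^*$ is non-negative to the left of $a$ and non-positive to the right, so $\frac12\int|\Delta_tf^*|=\int_a^{a+t}f^*$. If $s\in(a,a+t)\cap K$, then $\psi(s+t)>\psi(s)$ and $\psi(s-t)\ge\psi(s)$. The first inequality gives $\rho\le t$ when $\psi'(s)\le0$, and the second gives it when $\psi'(s)>0$. This proves the first half of \eqref{Eq:Chord}.

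Next, let $s<s'$ belong to $E_t$. If $\psi(s')\le\psi(s)$, then $\psi'(s)\le0$, and the definition of $\rho$ at $s$ gives $s'-s\le t$. Otherwise $\psi'(s')>0$, and the definition at $s'$ gives the same bound. Thus $E_t$ lies in an interval $[c,c+t]$, and $\int_c^{c+t}f_0=\int_{-\infty}^c\Delta_tf_0\le\frac12\int|\Delta_tf_0|$.
\end{proof}

\section{Smoothness of the limit of the estimator}\label{Sec:Main}

Inequality \eqref{Eq:Jensen} bounds $f_0$ from below. To show that a steep fall of $f^*$ forces a fall of $f_0$, we must also bound $f_0$ from above at the foot of the fall. The difficulty is that the martingale can bring mass there from far away, along long faces. The next lemma shows that this effect is small on average.

\begin{lemma}\label{Lemma:Foot}
There is a constant $A_d\ge1$, depending only on $d$, with the following property. Let $v\in\R^d$, $N>0$ and $1<p<\infty$, and put $U=\{x\in\dom\psi:\psi(x+v)\ge\psi(x)+N\}$. Then
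\[
\int_Uf^*(x)^{p-1}f_0(x+v)\,dx\le\frac{A_d\,p^d}{N}\int_U(f^*)^p.
\]
\end{lemma}

\begin{proof}
For $q\in\R^d$, let
\[
U_q=\{x\in\dom\psi:\psi(x)-\ell_q(x)\le q\cdot v-N\},\qquad m(q)=\inf_{U_q}\psi,
\]
with $\inf\emptyset=\infty$. The set $U_q$ is closed and convex. It lies in $U$, because $\psi(x+v)\ge\ell_q(x)+q\cdot v$. If it is non-empty, then $q\cdot v\ge N$, so it contains $F_q$. The set $\{(q,x):x\in U_q\}$ is closed and $\psi$ has compact sublevel sets. Hence finite infima are attained and $m$ is lower semi-continuous.

Suppose that $x\in U$ and that $\psi$ is differentiable at $z=x+v\in K$, with gradient $q$. Then $x\in U_q$, so $f^*(x)\le e^{-m(q)}$ and $\psi(z)-m(q)\ge N$. Define
\[
w(q,z)=e^{-(p-1)m(q)}\{\psi(z)-m(q)\}
\]
if $m(q)<\infty$, and $w(q,z)=0$ otherwise. This function is non-negative and affine on $F_q$. The equality case of Lemma~\ref{Lemma:Faces} gives
\begin{equation}\label{Eq:Markov}
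\begin{split}
N\int_Uf^*(x)^{p-1}f_0(x+v)\,dx&\le\int_Kw(\nabla\psi(z),z)f_0(z)\,dz\\
&=\int_Kw(\nabla\psi(z),z)f^*(z)\,dz.
\end{split}
\end{equation}

The last expression involves $\psi$ alone. To bound it, we claim that for $\delta>0$ and $b\ge a+\delta$,
\begin{equation}\label{Eq:Volume}
\mu\{z\in K:m(\nabla\psi(z))\le a,\ \psi(z)\le b\}\le\Bigl(\frac{b-a}{\delta}\Bigr)^d\mu(U\cap\{\psi\le a+\delta\}).
\end{equation}
We may assume that the closed set $B=\{m\le a\}$ is non-empty. For $c\in\{a,b\}$, let
\[
u_c(q)=\max\{q\cdot x-\psi(x):\psi(x)\le c\}.
\]
This is a finite convex function on $\R^d$, and its subdifferential $\partial u_c(q)$ is the set of maximisers. If $q\in B$, then some point of $U_q$ is feasible. Since $U_q$ is a superlevel set of the function being maximised, $\partial u_c(q)\subseteq U_q\cap\{\psi\le c\}$. Put $\lambda=\delta/(b-a)$ and $u=(1-\lambda)u_a+\lambda u_b$. The convexity of $U_q$ and of $\psi$ gives
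\[
\partial u(q)=(1-\lambda)\partial u_a(q)+\lambda\,\partial u_b(q)\subseteq U\cap\{\psi\le a+\delta\},\qquad q\in B.
\]
The Monge--Amp\`ere measure $B\mapsto\mu(\partial u(B))$ of a sum of finite convex functions is at least the sum of their Monge--Amp\`ere measures \citep[Lemma~2.9]{Figalli2017}. Hence $\mu(\partial u(B))\ge\lambda^d\mu(\partial u_b(B))$. Every $z$ counted on the left of \eqref{Eq:Volume} belongs to $\partial u_b(\nabla\psi(z))\subseteq\partial u_b(B)$, and the claim follows.

Now write $m$ for $m(\nabla\psi(z))$. Split the last integral in \eqref{Eq:Markov} according to the integers $i$ and $j\ge0$ for which $i-1<pm\le i$ and $j\le\psi-m<j+1$. On such a part,
\[
wf^*=e^{-pm}(\psi-m)e^{-(\psi-m)}\le e^{1-i}(j+1)e^{-j}.
\]
Apply \eqref{Eq:Volume} with $\delta=1/p$, $a=i/p$ and $b=a+j+1$. The integral is at most
\[
p^d\sum_{j\ge0}(j+1)^{d+1}e^{-j}\ \sum_{i\in\mathbb Z}e^{1-i}\mu(U\cap\{p\psi\le i+1\}).
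\]
The sum over $i$ is at most $e^2(1-e^{-1})^{-1}\int_Ue^{-p\psi}$, which completes the proof.
\end{proof}

We come to the main result. Write $\Omega(f;t)=\sup_{\|h\|\le t}\|\Delta_hf\|_\infty$ for the uniform modulus of continuity and $\mathrm{Lip}(f)$ for the Lipschitz constant. Below, $C_d$ denotes a constant depending only on $d$, whose value may change from line to line.

\begin{thm}\label{Thm:Main}
Let $f_0$ be a density on $\R^d$ with a finite mean, and let $f^*$ be its log-concave projection.
\begin{enumerate}
\item For every $h\in\R^d$, we have $\omega_1(f^*;h)\le3\,\omega_1(f_0;h)$ and
\[
\omega_p(f^*;h)\le C_d\,\frac{p^{d+2}}{p-1}\,\omega_p(f_0;h),\qquad 1<p<\infty.
\]
\item If $f_0$ is bounded, there exists $t_0>0$, depending on $f_0$, such that
\[
\Omega(f^*;t)\le C_d\,\Omega(f_0;t)\log^{d+1}(1/t),\qquad 0<t<t_0.
\]
\item If $d\ge3$, then for every $L>0$ there exist a smooth Lipschitz density $g_0$ with a finite mean and a vector $h$ such that its projection $g^*$ satisfies
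\[
\|\Delta_hg^*\|_\infty>L\,\|h\|\,\mathrm{Lip}(g_0).
\]
In particular, no inequality of the form \eqref{Eq:Intro} holds for $p=\infty$.
\end{enumerate}
\end{thm}

\textbf{Remark:} We have $\|f^*\|_p\le\|f_0\|_p$ by Proposition~\ref{Prop:Contraction}(b). Part (a) therefore shows that $\|f^*\|\le C_{d,p}\|f_0\|$ in the Besov space $B^s_{p,q}$, normed by first differences, whenever $0<s<1$, $1\le p<\infty$ and $1\le q\le\infty$. The same holds in $W^{1,p}$, by taking difference quotients if $1<p<\infty$ and by Proposition~\ref{Prop:Contraction}(d) if $p=1$. Continuous differentiability is not preserved even for $d=1$, since $\frac12(1+x^2)^{-3/2}$ projects to $\frac12e^{-|x|}$ \citep[Example~2.9]{DSS2011}. We do not settle whether \eqref{Eq:Intro} holds for $p=\infty$ when $d\le2$, and we do not claim that the power of the logarithm in (b) is optimal.

\begin{proof}
(a) It suffices to bound $\|\Delta_hf^*\|_p$ for $h\ne0$, since the bound can then be applied to $th$ for $0<t\le1$. For $p=1$, the proof of Proposition~\ref{Prop:Contraction}(e) and the inequality $1_{\{\rho\le1\}}\le(2-\rho)_+$ give
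\[
\|\Delta_hf^*\|_1\le\int_0^2\|\Delta_{th}f_0\|_1\,dt\le3\,\omega_1(f_0;h).
\]

Now let $1<p<\infty$, and assume that $\omega=\omega_p(f_0;h)$ is finite. Set
\[
N=8A_dp^d,\qquad r=r_{h,N},\qquad R=1+r,\qquad D=\int_K(f^*/R)^p.
\]
Then $0<D<\infty$. Since $R$ is positive and concave on faces, $(f^*)^{p-1}R^{-p}$ is log-convex on faces. By \eqref{Eq:Jensen},
\begin{equation}\label{Eq:Start}
D\le\int_K(f^*)^{p-1}R^{-p}f_0.
\end{equation}

We compare $f_0(x)$ with an average of $f_0$ just beyond $x+r(x)h$. Write $f_0=f_1+f_2$, where $f_1(x)=\int_0^1f_0(x+sh)\,ds$. Then $\|f_2\|_p\le\omega$. Along almost every line parallel to $h$, the function $f_1$ is absolutely continuous with derivative $\Delta_hf_0$. Let
\[
M\phi(x)=\sup_{T>0}\frac1T\int_0^T|\phi(x+th)|\,dt,\qquad \Phi=|f_2|+(p+1)Mf_2+2M(\Delta_hf_0).
\]
The one-sided Hardy--Littlewood inequality, applied on each line, gives $\|M\phi\|_p\le\frac p{p-1}\|\phi\|_p$. Hence $\|\Phi\|_p\le5p^2\omega/(p-1)$. Since $R\ge1$ and $r+R/p\le(1+1/p)R\le2R$, we have for almost every $x\in K$ that
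\[
f_0(x)\le R\,\Phi(x)+\frac pR\int_r^{r+R/p}f_0(x+th)\,dt.
\]

Insert this in \eqref{Eq:Start}. By H\"older's inequality, the first term contributes at most $D^{1-1/p}\|\Phi\|_p$. In the second term $1+t\le(1+1/p)R$, so $R^{-p-1}\le4(1+t)^{-p-1}$. Let $U(t)$ be the set in Lemma~\ref{Lemma:Foot} with $v=th$. By convexity, $\{r<t\}\subseteq U(t)\cap K\subseteq\{r\le t\}$. The second term therefore contributes at most
\begin{align*}
4p\int_0^\infty(1+t)^{-p-1}&\int_{U(t)}f^*(x)^{p-1}f_0(x+th)\,dx\,dt\\
&\le\frac{4A_dp^d}{N}\int_Kf^*(x)^p\int_{r(x)}^\infty p(1+t)^{-p-1}\,dt\,dx=\frac D2.
\end{align*}
It follows that $D^{1/p}\le2\|\Phi\|_p$.

If $r(x)\ge1$, convexity gives $\psi(x+h)-\psi(x)\le N/r(x)$. Since $N\ge1$, we have for all $x\in K$ that
\[
\{f^*(x)-f^*(x+h)\}_+\le f^*(x)\min\{1,N/r(x)\}\le(N+1)f^*(x)/R(x).
\]
The left-hand side vanishes almost everywhere outside $K$. Thus the negative part of $\Delta_hf^*$ has $L^p$ norm at most $2(N+1)\|\Phi\|_p$. Replacing $h$ by $-h$ leaves $\omega$ unchanged and, after a translation, bounds the positive part. This proves (a).

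(b) Moduli of continuity are subadditive and densities are not constant. Hence both $\Omega(f_0;t)$ and $\delta=\Omega(f^*;t)$ are at least $ct$ for small $t$, where $c>0$. Choose $x$ and $x'$ with $\|x-x'\|\le t$ and $f^*(x)-f^*(x')\ge\delta/2$. The exponential decay of $f^*$ gives $\|x\|=O(\log(1/t))$. By separating $x'$ from a convex superlevel set, we find a unit vector $\nu$ such that $f^*(z)<f^*(x')+\delta/8$ whenever $\nu\cdot(z-x')>0$.

Fix a closed ball $B\subseteq K$. For small $t$ and $z\in(1-t^2)x+t^2B$, we have $\|z-x\|<t$. By log-concavity, we also have $f^*(z)\ge f^*(x)-O(t^2)\ge f^*(x)-\delta/8$. Thus $|\Delta_{2t\nu}f^*|\ge\delta/4$ on a set of measure $t^{2d}\mu(B)$. For $p\ge2$, part (a) and interpolation between $L^1$ and $L^\infty$ now give
\[
\frac\delta4\{t^{2d}\mu(B)\}^{1/p}\le C_d\,p^{d+1}\,2^{1/p}\{2\Omega(f_0;t)\}^{1-1/p}.
\]
Take $p=\log(1/t)$. As $t\searrow0$, we have $\{t^{2d}\mu(B)\}^{1/p}\to e^{-2d}$ and $\Omega(f_0;t)^{-1/p}\le(ct)^{-1/p}\to e$. This proves (b).

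Part (c) is proved in Section~\ref{Sec:Counter}.
\end{proof}

We can now state convergence results for the estimator whose smoothness hypotheses concern only the true density. Let $\hat f_n$ be computed from $n$ independent observations from $f_0$. Write $d_{\mathrm H}$ for the Hellinger distance and $Df$ for the distributional gradient of $f$. The measure $D\hat f_n$ includes the jump of $\hat f_n$ at the boundary of the convex hull of the data. The proof of the corollary is in the Appendix.

\begin{cor}\label{Cor:MLE}
Let $f_0$ have a finite mean, suppose that $f^*(x)\le e^{-a_0\|x\|+b_0}$, and let $0\le a<a_0$. Each of the following holds almost surely.
\begin{enumerate}
\item If $f_0$ is continuous, then $\sup_xe^{a\|x\|}|\hat f_n(x)-f^*(x)|\to0$.
\item If $f_0\in W^{1,1}$, then $\int e^{a\|x\|}\,d|D\hat f_n-Df^*|\to0$.
\item If $f_0$ is H\"older continuous on $\R^d$ with exponent $\alpha\in(0,1]$, then for every $\beta\in(0,\alpha)$,
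\[
\|\hat f_n-f^*\|_\infty=O\bigl(d_{\mathrm H}(\hat f_n,f^*)^{2\beta/(2\beta+d)}\bigr).
\]
\end{enumerate}
\end{cor}

Part (c) converts any Hellinger rate into a uniform rate. For example, suppose that $f_0$ has a moment of order $k>1$, and put $\kappa=\min\{\frac1{2d},\frac12-\frac1{2k}\}$. Then $\E\,d_{\mathrm H}^2(\hat f_n,f^*)=O(n^{-\kappa}\log^{3/2}n)$ by \citet[Theorem~5]{BS2021}. In the setting of (c), it follows that $\|\hat f_n-f^*\|_\infty=O_{\mathbb P}(n^{-\gamma})$ for every $\gamma<\kappa\alpha/(2\alpha+d)$.

\section{Failure of the inequality in the supremum norm}\label{Sec:Counter}

This section proves Theorem~\ref{Thm:Main}(c). We work in $\R^3$, with coordinates $(x,y,t)$. We first build a log-concave function $F$ that falls steeply in the variable $t$. Over a chain of ever thinner cells in the $(x,y)$-plane, the height at which the fall begins climbs from about $1/S$ to $1$. We then move mass within the faces of $F$ to obtain a function that varies slowly in $t$. Each thin face spills mass into the much larger faces before it, and they absorb it.

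Fix $S\ge3$. We shall choose a large integer $J\ge4$ and then small numbers $\epsilon,\theta,\tau,\eta\in(0,1/2)$, in this order. Put $\delta=(\log S)/(J-1)$, which we may assume to be at most $1$.

\medskip
\emph{Step 1: the log-concave function.} Starting from $v_0=y$, define affine functions
\begin{gather*}
u_k=2^{-k}x,\qquad v_{k+1}=(v_k-u_k-\delta)/\theta,\\
c_k=(J-k)\delta+2u_k-v_k,\qquad w_k=t-c_k.
\end{gather*}
For $0\le k<J$, let $s_k=S\{1-(1-\theta)/J\}^k$, so that $S/e\le s_k\le S$. Let
\[
C_k=\{(x,y):u_k\ge0,\ 0\le v_k\le u_k+\delta\}.
\]
These cells tile the convex set $C=\{x\ge0,\ v_0\ge0\ge v_J\}$. On $C_k$, we have $v_j\ge u_j+\delta$ for $j<k$ and $v_j\le0$ for $j>k$. We also have $c_k\ge(J-k-1)\delta+u_k\ge0$ there. On $C\times\R$, put
\[
b=\exp(-|t|-2^{-J}x),\qquad F=b\,\exp\Bigl\{-\max_{0\le k<J}s_k(w_k)_+\Bigr\},
\]
and let $F=0$ elsewhere. Then $F$ is log-concave and integrable, and $F\le1$.

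The function $\log F$ is affine on each of the following convex subsets of $C\times\R$, which we call its faces:
\[
I_-=\{t\le0\},\quad I_+=\{0\le t\le\min_kc_k\},\quad T_k=\{s_kw_k=\max_js_j(w_j)_+\}.
\]
Direct calculation gives
\[
w_k-w_{k-1}=(1-\theta)v_k,\qquad s_kw_k-s_{k-1}w_{k-1}=s_{k-1}(1-\theta)(v_k-w_k/J).
\]
By the first identity, $w_k=\max_jw_j$ over $C_k$. As the $s_j$ are decreasing, the faces $T_j$ with $j>k$ meet $C_k\times\R$ in null sets. Over $C_k$ we have $v_j\ge v_k$ and $w_j\le w_k$ for $j<k$, so the second identity gives
\[
T_k\cap(C_k\times\R)=\{(x,y)\in C_k,\ 0\le w_k\le Jv_k\},\qquad 1\le k<J.
\]

Let $h=(0,0,e/S)$. At the point $z_0$ with $x=0$, $v_{J-1}=\delta$ and $t=0$, we have $F(z_0)=1$ and $F(z_0+h)\le1/e$. Hence there is an interior point $z_1$ of $C\times\R$ such that
\begin{equation}\label{Eq:Steep}
F(z_1)-F(z_1+h)>1/2.
\end{equation}

\medskip
\emph{Step 2: moving mass within faces.} For $1\le k<J$, let $\Sigma_k=\{0\le v_k\le u_k\}\subseteq C_k$. We move the mass of $F$ that lies over $\Sigma_k$ and has $w_k\le Jv_k$, and leave all other mass in place. In this step we drop the index $k$ from $u$, $v$ and $w$. A \emph{multiplier with small value $z\in(0,1)$} is a random variable with mean one that equals $z$ with probability $1-\eta$ and takes a single other value, necessarily greater than one.

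The part of $T_k$ over $\Sigma_k$ is the cone $\Gamma_k$ on which the three coordinates $\xi=(w,Jv-w,u-v)$ are non-negative. On this cone, $F$ is proportional to $\exp(-\sum_ia_i\xi_i)$ and $u=\sum_ia_i'\xi_i$. The coefficients $a_i$ and $a_i'$ lie between positive bounds depending only on $S$ and $J$. Multiply the $\xi_i$ by independent multipliers with small values $\epsilon a_i/a_i'$. This is a martingale step within $\Gamma_k$. The mass for which all three multipliers are small acquires the density
\[
m=A\,\epsilon^{-3}e^{-u/\epsilon}\qquad\text{on }\Gamma_k,
\]
where the constant $A$ is bounded in terms of $S$ and $J$. This density does not depend on $t$.

On the parts of $I_-$ and $I_+$ over $\Sigma_k$, multiply $(u,v)$ by a single multiplier with small value $\epsilon$. Keep $t$ fixed on $I_-$, and keep $t/c_k$ fixed on $I_+$. The new point is an affine function of the multiplier and lies in the same face, so this too is a martingale step. Since $c_k\ge\delta$ on $\Sigma_k$, the mass for which the multiplier is small acquires a density that is at most $m'$ on $I_+$ and at most $m'e^{-|t|}$ on $I_-$, where
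\[
m'=\epsilon^{-2}\Bigl(1+\frac{2u}{\epsilon\delta}\Bigr)\exp(-2^{-J}u/\epsilon).
\]

After these steps, $F$ has become $F_1+F_2$, where $F_2$ is the density of the mass that received at least one large multiplier. With the other parameters fixed, $\|F_2\|_\infty=O(\eta)$.

We next define a majorant $G$ of $F_1$. Put $G=F$ over $C_0$. For $k\ge1$, put $G=b$ over $C_k\setminus\Sigma_k$, and over $\Sigma_k$ put
\[
G=be^{-Jv}+m\exp\Bigl\{-\frac{\dist(w,[0,Jv])}{1+m}\Bigr\}+m'\exp\Bigl\{-\frac{\dist(t,[0,c_k])}{1+m'}\Bigr\}.
\]
The first term covers the unmoved mass, because $F\le be^{-s_kw}\le be^{-Jv}$ when $w>Jv$. Hence the excess $E=G-F_1$ satisfies $0\le E\le G$ and vanishes over $C_0$. Moreover, $G$ is $3$-Lipschitz in $t$. This is immediate over $C_k$ for $k\ge1$. Over $C_0$ it holds because $c_0\ge\log S$, so that $|\partial_tF|\le(1+S)/S$ there.

\medskip
\emph{Step 3: absorbing the excess.} Give each face $Q$ its own affine coordinates $\zeta$, namely $(u_k,v_k,w_k)$ on $T_k$ and $(x,y,t)$ on $I_\pm$. In each case $\partial_t$ is the derivative in the third coordinate. The interior of $Q$ contains the ball $B_Q$ of radius $2$ about $\zeta_Q=(10,5,3)$, or about $\zeta_Q=(10,5,-3)$ if $Q=I_-$. On these balls, $F$ is bounded below by a positive constant depending only on $S$. Let
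\[
\mathcal E(Q)=\int_Q(1+\|\zeta\|)E(\zeta)\,d\zeta.
\]
We claim that all the $\mathcal E(Q)$ can be made as small as we wish, uniformly in $\eta$.

Consider first the part of $T_k$ over $C_k$, where $k\ge1$. Here $b\le e^{-u_k-w_k}$. Over $C_k\setminus\Sigma_k$ we have $E\le b$ and $u_k\le v_k\le u_k+\delta$, so the contribution is $O(\delta)$. On $\Gamma_k$ the term $m$ cancels, leaving $E\le be^{-Jv_k}+m'$. The first summand contributes $O(1/J)$. The implied constants so far are absolute. The section of $\Gamma_k$ at a given $u_k$ has area $Ju_k^2/2$, so the second summand contributes at most $C(S,J)\epsilon$.

All remaining contributions come from cells $C_j$ with $j>k$, where we take $k=0$ for $I_\pm$. Over such a cell, $\|\zeta\|\le C(J)(1+u_j+|t|)$, and the integral of $(1+u_j+|t|)G$ with respect to $(u_j,v_j,t)$ is bounded in terms of $S$, $J$ and $\epsilon$. Also $d\zeta=(2\theta)^{j-k}\,du_j\,dv_j\,dt$. These cells therefore contribute at most $C(S,J,\epsilon)\theta$. Choosing $J$, $\epsilon$ and $\theta$ in turn proves the claim.

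Let $V$ have a smooth density $\chi$ on the unit ball about $\zeta_Q$, the same for each $Q$ up to translation. For $\zeta\in Q$, put $\lambda=\lambda(\zeta)=(2+2\|\zeta-\zeta_Q\|)^{-1}$, and let $\chi_\zeta$ be the density of $\lambda\zeta+(1-\lambda)V$. Define
\[
H_Q=\int_Q\frac{(1-\lambda)\chi-\chi_\zeta}{\lambda}\,E(\zeta)\,d\zeta.
\]
This function is supported in $B_Q$, and its $C^1$ norm is at most an absolute constant times $\mathcal E(Q)$. We may thus arrange that $|H_Q|\le F/(2S)$ and $|\partial_tH_Q|\le1$. If $\phi$ is convex and finite on the interior of $Q$, then $\int\phi\chi_\zeta\le\lambda\phi(\zeta)+(1-\lambda)\int\phi\chi$. Consequently
\begin{equation}\label{Eq:Absorb}
\int_Q\phi\,(E+H_Q)\ge0,
\end{equation}
with equality for affine $\phi$.

Now set
\[
F_0=\frac FS+\Bigl(1-\frac1S\Bigr)\Bigl(F_1+F_2+E+\sum_QH_Q\Bigr).
\]
This function is bounded, is at least $F/(2S)$, and has a finite first moment. It has the same integral $Z$ as $F$. It is the sum of $(1-1/S)F_2$ and a function that is $6$-Lipschitz in $t$. Step~2 and \eqref{Eq:Absorb} show that $\int\phi F_0\ge\int\phi F$ for convex $\phi$, with equality for $\phi=-\log F$. Every log-concave density $g$ therefore satisfies
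\[
\int F_0\log g\le\int F\log g\le\int F\log(F/Z)=\int F_0\log(F/Z).
\]
Hence $F/Z$ is the projection of $F_0/Z$, for every $\eta$.

\medskip
\emph{Step 4: smoothing.} Let $g_0$ be the convolution of $F_0/Z$ with a smooth density supported in the ball of radius $\tau$ about the origin. Then $g_0$ is smooth and Lipschitz, and its $L^1$-Wasserstein distance $d_{\mathrm W}$ from $F_0/Z$ is at most $\tau$. Theorem~2 of \citet{BS2021} bounds the Hellinger distance between the projections of two distributions $P$ and $P'$ by
\[
C_d\{d_{\mathrm W}(P,P')/\epsilon_P\}^{1/4},\qquad\text{where }\epsilon_P=\inf_{\|\nu\|=1}\E_P|\nu\cdot(X-\E_PX)|.
\]
By the convex ordering, the value of $\epsilon_P$ for $F_0/Z$ is at least its positive value for $F/Z$. Hence $g^*\to F/Z$ in $L^1$ as $\tau\searrow0$, uniformly in $\eta$. For log-concave densities, convergence in $L^1$ implies locally uniform convergence in the interior of the support of the limit (\citealp[Proposition~2(b)]{CS2010}; \citealp[Theorem~10.8]{Rockafellar1970}). By \eqref{Eq:Steep}, we can fix $\tau$ so that $\|\Delta_hg^*\|_\infty>1/(2Z)$ for all $\eta$. Since $\|F_2\|_\infty=O(\eta)$, we can then fix $\eta$ so that $|\partial_tg_0|\le7/Z$.

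If $d>3$, multiply $g_0$ by a Gaussian density in the remaining coordinates. Finally, dilate all coordinates other than $t$ by a large factor. Both operations commute with projection and preserve the ratio $\|\Delta_hg^*\|_\infty/\|\partial_tg_0\|_\infty$. The dilation makes $\mathrm{Lip}(g_0)\le\frac87\|\partial_tg_0\|_\infty$. Thus
\[
\|\Delta_hg^*\|_\infty>\frac S{16e}\,\|h\|\,\mathrm{Lip}(g_0).
\]
Since $S$ was arbitrary, Theorem~\ref{Thm:Main}(c) follows. \hfill$\Box$

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{Lemma:Faces}]
By \citet[Remark~2.3]{DSS2011}, we have $\int\phi f^*\le\int\phi f_0$ for every convex $\phi$. The same remark, applied to the perturbations $(1\pm t)\psi$, gives $\int\psi f^*=\int\psi f_0\in\R$. By the first fact and the theorem of \citet{Strassen1965}, there are $X\sim f_0$ and $Y\sim f^*$ with $\E(X\mid Y)=Y$. Both vectors have densities, so almost surely both are points of $K$ at which $\psi$ is differentiable. The non-negative variable $\psi(X)-\ell_{\nabla\psi(Y)}(X)$ has conditional mean $\E\{\psi(X)\mid Y\}-\psi(Y)$, whose expectation is zero. Hence $X\in F_{\nabla\psi(Y)}$ almost surely, and so $\nabla\psi(X)=\nabla\psi(Y)$.

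Given $Y$, the law of $X$ is thus carried by the convex set $F_{\nabla\psi(Y)}$ and has mean $Y$. Jensen's inequality gives \eqref{Eq:Jensen} and its equality case.

Conversely, suppose that such a pair exists with $Y\sim f=e^{-\psi}$, where $f$ is an upper semi-continuous log-concave density. Then $\psi(X)=\psi(Y)+\nabla\psi(Y)\cdot(X-Y)$, so $\E\psi(X)=\E\psi(Y)$. Every log-concave density $g$ now satisfies
\[
\E\log g(X)\le\E\log g(Y)\le\E\log f(Y)=\E\log f(X),
\]
and hence $f=f^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:MLE}]
We work on the almost sure event on which the empirical distribution converges to the true one in $d_{\mathrm W}$. By \citet[Theorem~2.15]{DSS2011}, $\hat f_n\to f^*$ in $L^1$ and locally uniformly off $\partial K$, and $\limsup\hat f_n(x_n)\le f^*(x)$ whenever $x_n\to x$. Fix $a'\in(a,a_0)$. The proof of Proposition~2(c) of \citet{CS2010} gives a constant $b$ such that, for large $n$,
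\begin{equation}\label{Eq:Envelope}
\hat f_n(x)\le e^{-a'\|x\|+b}.
\end{equation}

(a) The same proposition gives weighted uniform convergence when $f^*$ is continuous. That hypothesis holds by Proposition~\ref{Prop:Contraction}(a).

(b) Fix a coordinate $i$. An integrable log-concave function on a line has variation equal to twice its supremum. By the facts above, the supremum of $\hat f_n$ converges to that of $f^*$ on almost every line parallel to the $i$th axis. Dominated convergence and Proposition~\ref{Prop:Contraction}(d) give $|D_i\hat f_n|(\R^d)\to\int|\partial_if^*|$. The density of the absolutely continuous part of $D_i\hat f_n$ converges to $\partial_if^*$ almost everywhere on $K$ \citep[Theorem~24.5]{Rockafellar1970}. Fatou's lemma shows that the remaining mass of $D_i\hat f_n$ tends to zero, and Scheff\'e's lemma then gives $|D_i\hat f_n-D_if^*|(\R^d)\to0$. Finally, unimodality along lines and \eqref{Eq:Envelope} give
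\[
|D_i\hat f_n|(\{\|x\|>R\})\le C(1+R)^{d-1}e^{-a'R},
\]
and the same bound holds for $f^*$. This allows us to insert the weight $e^{a\|x\|}$.

(c) Let $\delta=\|\hat f_n-f^*\|_\infty$, which tends to zero by (a). Fix $\beta'\in(\beta,\alpha)$, and put $t=\delta^{1/\beta'}$ and $\lambda=t/\log^2(1/\delta)$. By Theorem~\ref{Thm:Main}(b), $\Omega(f^*;t)\le\delta/8$ for large $n$. Choose $x$ with $|\hat f_n(x)-f^*(x)|\ge\delta/2$.

Suppose first that $\hat f_n(x)<f^*(x)$. By log-concavity, $\hat f_n\le\hat f_n(x)$ on at least half of the ball of radius $t$ about $x$, and there $f^*-\hat f_n\ge\delta/4$.

Suppose instead that $\hat f_n(x)>f^*(x)$. Then $\|x\|=O(\log(1/\delta))$ by \eqref{Eq:Envelope}. On a fixed closed ball $B\subseteq K$, the densities $\hat f_n$ are eventually bounded away from zero. The set $(1-\lambda)x+\lambda B$ lies within distance $t$ of $x$, and on it $\hat f_n\ge\hat f_n(x)-O(\lambda)\ge\hat f_n(x)-\delta/8$. Thus $\hat f_n-f^*\ge\delta/4$ there.

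In both cases $\delta^2\lambda^d=O(\|\hat f_n-f^*\|_2^2)$. The densities are uniformly bounded, so this is $O(d_{\mathrm H}^2(\hat f_n,f^*))$. Since $\lambda\ge\delta^{1/\beta}$ for small $\delta$, the result follows.
\end{proof}

\end{document}
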